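# A SQUARE-ROOT LAW FOR FINITE-CORPUS BEST-OF-$N$ RETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population analyses show that selection can keep a model diverse when it is retrained on its own outputs. With finitely many retained outputs, sampling also removes answers. We study how much of this loss a verifier can prevent when the pool size $N$ is fixed and each model fits the empirical distribution of $M$ winners. Scores may have arbitrary continuous laws, independent across candidates, and these laws may change on a preset schedule. Without reference data, the expected number of distinct answers after $t$ rounds is $O((\sqrt M+M/t)\log M)$. The same bound holds for rater populations whose selection weights are bounded below, including Plackett–Luce raters with bounded rewards. For $N\ge3$ the exponent $1/2$ is optimal: it is attained by a schedule of score laws and by a fixed rater population. We also consider keeping every probability of a uniform reference on $d$ answers within a small constant relative error for $M$ rounds. For $\sqrt M\log M\ll d\ll M$, every such verifier needs reference weight $\Omega(d/M)$. Retraining without selection needs at most a logarithmic factor more.

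## 1 INTRODUCTION

A model retrained on finitely many of its own samples gradually forgets answers (Shumailov et al., 2024). Two remedies are widely studied. One mixes reference data into each round. The other passes the generated samples through a verifier (Feng et al., 2025). The second is attractive because it consumes no further human examples. With heterogeneous preferences, it can even favor answers that have become too rare (Falahati et al., 2026).

Anonymous (2026) combines both remedies in a model of best-of-$N$ retraining with random scores, and finds reference weights that restore a desired distribution. Those thresholds concern exact fitting of the winner distribution, and they do not grow with the number of answers. That paper also introduces a version with $M$ winners per round, which it analyzes when all correct answers have the same score law. In that case selection has no influence on the proportions among correct answers, so it cannot protect them from sampling noise.

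We study the finite-corpus model with unrestricted score laws. Selection may now be strong, cyclic, or designed specifically to preserve diversity. We ask: *how many answers can a verifier protect from sampling noise, and how much reference data can it replace?*

**We prove three results, all for fixed $N$:**

- **A limit on diversity.** Without reference data, $O(\sqrt M\log M)$ answers remain in expectation after $\sqrt M$ rounds. This holds for every preset schedule of independent continuous scores, and for rater populations with selection weights bounded below. No equilibrium, symmetry or preservation assumption is needed. Choosing the verifier adaptively from a fixed list of $e^b$ options per round adds at most $O(\sqrt{Mb})$ answers.
- **A limit on the savings in reference data.** Suppose each of $d$ reference probabilities is at least $1/(\varepsilon^2M)$, with $\varepsilon\le1/20$. Keeping all of them within relative error $\varepsilon$ for $d$ rounds requires reference weight at least $d/(500\varepsilon^2M)-O((\log^2M+b)/d)$.
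- **Constructions that match up to logarithms.** For $N\ge3$, a schedule of scalar verifiers or a fixed rater population keeps order $\sqrt M/\log M$ answers for polynomially many rounds, with no reference data. For one unchanging scalar verifier we attain only the exponent $1/4$.

**Related work.** Seddik et al. (2024) and Suresh et al. (2024) analyze finite-corpus collapse of discrete distributions without selection. Ferbach et al. (2024), Zhao et al. (2025) and Falahati et al. (2026) analyze curation at the population level. Selection with finite samples has been studied for regression and Gaussian models (Yi et al., 2026; Sheen & Zhou, 2026; Qiao et al., 2026). Table 1 lists the closest results.

Table 1: Comparison with related models of recursive training.

| Work | Corpus | Selection | Main conclusion |
|---|---|---|---|
| Suresh et al. (2024) | Finite | None | Rates at which symbols are forgotten |
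| Falahati et al. (2026) | Infinite | Random rater, mainly large pools | Separated reward basins coexist |
| Anonymous (2026) | Infinite; finite under common correct scores | Independent scalar scores | Recovery thresholds |
| **This work** | Finite | Arbitrary scalar scores, or raters with a weight floor; fixed $N$ | Square-root law, tight up to logarithms for $N\ge3$ |

Our process is a Wright–Fisher model with frequency-dependent selection. The square-root scale is familiar from diffusion calculations for particular symmetric forms of balancing selection (Wright, 1939; Kimura & Crow, 1964; Takahata, 1990). We know of no earlier upper bound that is uniform over score laws.

The proof adapts several known ideas. Limiting a controller by the entropy it can remove comes from control theory (Touchette & Lloyd, 2000; Nair & Evans, 2004). Exchanging the truth with a posterior sample is the Nishimori identity (Nishimori, 2001). Appendix A.2 uses Maurey's sampling argument (Pisier, 1981). The monotonicity identity (7) is from Anonymous (2026).

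## 2 PROBLEM SETUP AND MAIN RESULTS

### 2.1 Setting

**Scores and selection.** There are $d$ answers. A *scalar verifier* assigns a continuous score CDF $F_i$ to each answer $i$. A pool consists of $N\ge2$ independent answers from a distribution $p$. They are scored independently, and the highest score wins. With $F_p=\sum_ip_iF_i$, the winner has distribution

$$\mathcal S(p)_i=p_iW_i(p),\qquad W_i(p)=N\int F_p^{N-1}\,\mathrm dF_i. \tag{1}$$

A *rater population* draws a scalar verifier $(F_i^\theta)_i$ afresh for each pool. Its weights $W_i$ are the averages of (1) over the rater $\theta$. In both models $p\cdot W(p)=1$ and $p_i^{N-1}\le W_i(p)\le N$.

Fix $\rho>0$. A verifier is *admissible* if it is either

- any scalar verifier, or
- a rater population with *floor* $\rho$, meaning that $W_i(p)\ge\rho$ for all $i$ and $p$.

Plackett–Luce choice is score maximization with Gumbel noise. Any population of such raters with rewards in $[-R,R]$ has floor $e^{-2R}$.

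**Retraining.** The corpus at round $t$ is a vector $n_t\in\mathbb Z_{\ge0}^d$ with sum $M\ge2$. The initial corpus is arbitrary and may be random. Given a reference distribution $q$, a weight $\alpha\in[0,1]$ and $\beta=1-\alpha$, the iteration is

$$p_t=\alpha q+\beta\frac{n_t}{M},\qquad n_{t+1}\sim\operatorname{Mult}\big(M,\mathcal S^{V_t}(p_t)\big). \tag{2}$$

The verifier $V_t$ comes from a list of at most $e^b$ admissible verifiers. The list may depend on $t$, but it is fixed before the run. The choice from the list may depend on the whole past and on extra randomness. The case $b=0$ is a *preset schedule*. One unchanging scalar verifier gives the model of Anonymous (2026, Appendix D).

Let $K_t$ be the number of distinct answers in $n_t$, and put $L=\log(dM)$. Logarithms are natural. Constants $c,C>0$ depend only on $N$ and $\rho$, and may change from line to line.

### 2.2 Collapse under every admissible verifier

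**Theorem 1** (Square-root law)**.** *If $\alpha=0$, then for every $d$ and every $t\ge1$,*

$$\mathbb EK_t\le C\left(\sqrt{M(\log^2M+b)}+\frac{M\log M}{t}\right). \tag{3}$$

*If $0\le\alpha\le1/2$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb EK_t^2\le CM\left(L^2+b+\alpha ML+\frac{dL}{T}\right). \tag{4}$$

Without selection, a corpus of $M$ distinct answers retains $\Omega(M/t)$ of them in expectation (Suresh et al., 2024, Corollary 1). For the first $\sqrt M$ rounds, therefore, no preset schedule improves on this by more than a logarithmic factor.

Some limit on adaptivity is necessary. Suppose the verifier may be built from the current $p$, and put $c_i=q_i/p_i-1$. If all $|c_i|\le1/3$, the CDFs

$$F_i(u)=u+c_i\tfrac{N+1}{N-1}(u^2-u),\qquad 0\le u\le1,$$

have $F_p(u)=u$ and $W_i(p)=1+c_i$. Thus $\mathcal S(p)=q$, and the verifier supplies fresh samples from the reference.

### 2.3 The reference weight needed to hold a target

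Let $q$ have full support. The iteration *holds $q$ to accuracy $\varepsilon$ for $T$ rounds* if

$$\mathbb P\big(|p_{t,i}/q_i-1|\le\varepsilon\ \text{ for all $i$ and all }0\le t\le T\big)\ge\tfrac12. \tag{5}$$

The iteration may start at the target. It is only asked to stay nearby.

**Theorem 2** (Necessary reference weight)**.** *Let $0<\varepsilon\le1/20$, and suppose $Mq_i\ge\varepsilon^{-2}$ for all $i$. If the iteration holds $q$ to accuracy $\varepsilon$ for $T\ge d$ rounds, then*

$$\alpha\ge\frac{d}{500\,\varepsilon^2M}-C\,\frac{\log^2M+b}{d}. \tag{6}$$

**Theorem 3** (Sufficient conditions)**.** *Let $q$ be uniform, $0<\varepsilon\le1/20$, $2\le d\le\varepsilon^2M$ and $\ell=\log(4dT)$. Start from counts that are as equal as possible. The iteration holds $q$ to accuracy $\varepsilon$ for $T$ rounds:*

*(a) with identical score laws, if $\alpha\ge48d\ell/(\varepsilon^2M)$.*

*If $N\ge3$ and $d$ is a power of two, it also does so at $\alpha=0$:*

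*(b) with one fixed rater population of floor $1/2$, if $d\le c\varepsilon\sqrt{M/\ell}$;*

*(c) with a preset schedule of scalar verifiers, if $d\le c\varepsilon\sqrt M/\ell$;*

*(d) with one fixed scalar verifier, if $d\le c(\varepsilon^2M/\ell)^{1/4}$.*

Parts (b) and (c) show that the square root in (3) cannot be improved. Taking $T=M$ in Theorems 2 and 3 gives the following transition.

**Corollary 4** (When verification replaces reference data)**.** *In the setting of Theorem 3, let $N\ge3$ and let $d$ be a power of two. Let $\alpha_{\rm hold}$ be the infimum of the weights at which some preset schedule of scalar verifiers holds $q$ to accuracy $\varepsilon$ for $M$ rounds. Then*

$$\alpha_{\rm hold}=0\quad\text{if }d\le\frac{c\varepsilon\sqrt M}{\log M},$$

$$\frac{d}{1000\,\varepsilon^2M}\le\alpha_{\rm hold}\le\frac{Cd\log M}{\varepsilon^2M}\quad\text{if }d\ge C\varepsilon\sqrt M\log M.$$

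*The last upper bound needs no selection. The same conclusions hold for fixed rater populations of floor $1/2$.*

## 3 SAMPLING ENTROPY AND THE MONOTONICITY DEFECT

We track the Shannon entropy $H(n_t)$ of the *random count vector*. Informally, sampling adds about $K_t^2/M$ to a normalized version of this entropy in each round. Answers can persist only if selection removes entropy equally fast. This section shows that it removes at most $b+O(L^2)$.

The removal is controlled by the *monotonicity defect*

$$\mathcal D(p,r)=-(p-r)\cdot\big(W(p)-W(r)\big)=p\cdot W(r)+r\cdot W(p)-2.$$

For a scalar verifier, put $\Delta=F_p-F_r$ and $F_\tau=F_r+\tau\Delta$. Then $\mathcal D=-N(N-1)\int_0^1\!\int F_\tau^{N-2}\Delta\,\mathrm d\Delta\,\mathrm d\tau$. This is zero for $N=2$. For $N\ge3$, integration by parts gives

$$\mathcal D(p,r)=\frac{N(N-1)(N-2)}2\int_0^1\!\!\int F_\tau^{N-3}\Delta^2\,\mathrm dF_\tau\,\mathrm d\tau. \tag{7}$$

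For a rater population, average over raters. In all cases $0\le\mathcal D\le2N$.

The next corpus need not identify the model that produced it. However, together with a short message, it locates that model up to a very small defect.

**Lemma 5** (A short message locates the model)**.** *Fix an admissible verifier. There are a set of typical pairs $(p,n')$ and a function $Z(p,n')$ with at most $e^{CL^2}$ values such that:*

*(i) for each $p$, if $n'\sim\operatorname{Mult}(M,\mathcal S(p))$, then $(p,n')$ is typical with probability at least $1-C/M$;*

*(ii) if $(p,n')$ and $(r,n')$ are typical and $Z(p,n')=Z(r,n')$, then $\mathcal D(p,r)\le CL^2/M$.*

Appendix A proves the lemma. For a scalar verifier, the message lists $O(\log M)$ quantiles of $F_p$.

Consider one step $n\mapsto n'$ of (2), with $\beta>0$. The pair $(n,V)$ may have any joint law. Put

$$a_i=\frac{\alpha Mq_i}{\beta},\qquad y_i=n_i+a_i,\qquad w_i=\beta W_i^V(p),\qquad\lambda_i=y_iw_i.$$

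Given $(n,V)$, the count $n_i'$ is binomial with mean $\lambda_i$, and $\sum_i\lambda_i=M$. Write $\operatorname{Poi}(k;\lambda)=e^{-\lambda}\lambda^k/k!$.

The next proposition lets us treat each answer separately, as though its weight did not depend on the corpus.

**Proposition 6** (Entropy inequality)**.** *Choose weights $\pi_i(m\mid k)\ge0$, for $0\le m,k\le M$, with $\pi_i(n_i\mid n_i')>0$ almost surely. For every possible value $(k,w)$ of $(n_i',w_i)$, choose*

$$R_i(k,w)\ge\sum_{m=0}^M\pi_i(m\mid k)\operatorname{Poi}\big(k;(m+a_i)w\big). \tag{8}$$

*Then*

$$H(n')-H(n)\ge\sum_i\mathbb EG_i-b-CL^2,\qquad G_i=\log\frac{\pi_i(n_i\mid n_i')}{R_i(n_i',w_i)}. \tag{9}$$

*Proof.* Let $U=(V,Z_V(p,n'))$, so that $H(U)\le b+CL^2$. Given $(n',U)$, draw an independent copy $\tilde n$ from the conditional law of $n$. Define $\tilde p$ and $\tilde w$ from $\tilde n$ and the same verifier $V$. Exchanging $n$ and $\tilde n$ leaves the joint law unchanged.

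By (8), the function

$$Q(m)=\prod_i\frac{\pi_i(m_i\mid n_i')\operatorname{Poi}\big(n_i';(m_i+a_i)\tilde w_i\big)}{R_i(n_i',\tilde w_i)}$$

has total mass at most one. It is determined by $(n',U,\tilde n)$. Conditional independence and Gibbs' inequality give

$$H(n\mid n')\le H(U)+H(n\mid n',U,\tilde n)\le H(U)-\mathbb E\log Q(n).$$

The multinomial probability of $n'$ equals $\prod_i\operatorname{Poi}(n_i';\lambda_i)/\operatorname{Poi}(M;M)$, and $\operatorname{Poi}(M;M)\ge1/(e\sqrt M)$. Hence

$$H(n'\mid n)\ge H(n'\mid n,V)\ge-\mathbb E\sum_i\log\operatorname{Poi}(n_i';y_iw_i)-\log(e\sqrt M).$$

Since $H(n')-H(n)=H(n'\mid n)-H(n\mid n')$, we obtain

$$H(n')-H(n)\ge\mathbb E\sum_i\left[\log\frac{\pi_i(n_i\mid n_i')}{R_i(n_i',\tilde w_i)}+n_i'\log\frac{\tilde w_i}{w_i}-y_i(\tilde w_i-w_i)\right]-b-CL^2.$$

The middle term is read as zero when $n_i'=0$. When $n_i'>0$, all of $y_i,w_i,\tilde w_i$ are positive. Every term is therefore finite.

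By exchangeability, the first term has expectation $\mathbb EG_i$ and the second has expectation zero. For the third, exchangeability gives

$$\mathbb E\sum_iy_i(\tilde w_i-w_i)=M\,\mathbb E\big[p\cdot W^V(\tilde p)-1\big]=\frac M2\,\mathbb E\mathcal D(p,\tilde p).$$

The pairs $(p,n')$ and $(\tilde p,n')$ have the same message almost surely. Each is typical with probability at least $1-C/M$. Lemma 5 and $\mathcal D\le2N$ bound the last expression by $CL^2$. □

## 4 COLLAPSE AND STABILIZATION WITH A FINITE CORPUS

To apply Proposition 6, we compare the sum in (8) with an integral. For an integer $k\ge1$, a spacing $h>0$ and a shift $a\ge0$,

$$h\sum_{m\ge0}\operatorname{Poi}\big(k;(m+a)h\big)\le1+\frac h2\left(1+\frac{4\pi^2}{h^2}\right)^{-(k-1)/2}. \tag{10}$$

Indeed, $x\mapsto\operatorname{Poi}(k;x)\mathbf 1\{x>0\}$ is a continuous Gamma density whose Fourier transform has modulus $(1+\xi^2)^{-(k+1)/2}$. Poisson summation bounds the left side by $1+2\sum_{j\ge1}(1+4\pi^2j^2/h^2)^{-(k+1)/2}$. Now use $\sum_{j\ge1}(1+4\pi^2j^2/h^2)^{-1}\le h/4$.

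### 4.1 Proof of the square-root law

Since $K_t\le M$, we may assume that $M$ exceeds a constant depending on $N$. Let $\alpha\le1/2$ and $\omega=(1+4\pi^2/N^2)^{-1/2}<1$.

**Choice of weights.** For $k\ge1$, take

$$\pi_i(m\mid k)=1,\qquad R_i(k,w)=w^{-1}\exp(N\omega^{k-1}).$$

This satisfies (8) by (10), because $w\le N$. For $k=0$, take $\pi_i(0\mid0)=1$, $\pi_i(m\mid0)=1/(dM)$ for $m\ge1$, and $R_i(0,w)=1+1/d$.

Define $g(m)=\log m$ for $m\ge1$ and $g(0)=-L-A$, with a constant $A$ chosen below. Put $Y_i=G_i-g(n_i')+g(n_i)$. We claim that

$$\mathbb E[Y_i\mid n,V]\ge\mathbf 1\{n_i\ge1\}\left(\frac1{3(1+\lambda_i)}-\frac1{2M}\right)-\frac1d-CLa_i. \tag{11}$$

In the proof of this claim, write $k=n_i'$ and drop the index on $Y,w,a,\lambda$.

**Present answers.** Suppose $n_i\ge1$. Then $\lambda>0$ and $\log w\ge\log\lambda-\log n_i-a$. Thus

$$Y\ge-\log(k/\lambda)-N\omega^{k-1}-a\quad(k\ge1),\qquad Y\ge A-1/d\quad(k=0).$$

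Let $x=k/\lambda-1$. Let $\varphi(x)$ be either $-x$ or $-x+x^2/2-x^3/3$. Both choices satisfy $\varphi(x)\le-\log(1+x)$ for $x>-1$, and $\varphi(-1)\le2$. For every $k$, therefore,

$$Y\ge\varphi(x)-N\omega^{k-1}+(A-2)\mathbf 1\{k=0\}-a-1/d.$$

For the cubic choice, the binomial moments give

$$\mathbb E\varphi(x)\ge\frac1{2\lambda}-\frac1{2M}-\frac1{3\lambda^2},\qquad\mathbb E\omega^k\le e^{-(1-\omega)\lambda}.$$

If $A\ge2$, this proves (11) whenever $\lambda\ge\lambda_0$, for a constant $\lambda_0$ depending only on $N$.

For $\lambda<\lambda_0$, use the linear choice, which has mean zero. When $M\ge2\lambda_0$, we have $\mathbb P(k=0)\ge e^{-2\lambda_0}$. Choosing $A=2+(1+N/\omega)e^{2\lambda_0}$ proves (11) in this case too.

**Absent answers.** Suppose $n_i=0$. If $k=0$, then $Y\ge-1/d$. If $k\ge1$, then $Y\ge\log w-CL$, and this event has probability at most $\lambda=aw$. Since $w\le N$ and $w\log(1/w)\le1$, (11) follows.

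**Summation.** Cauchy–Schwarz gives

$$\sum_{i:\,n_i\ge1}\frac1{1+\lambda_i}\ge\frac{K_t^2}{K_t+M}\ge\frac{K_t^2}{2M}.$$

Also $\sum_ia_i\le2\alpha M$. Set $\Psi_t=H(n_t)-\mathbb E\sum_ig(n_{t,i})$. Combining (9) and (11),

$$\Psi_{t+1}-\Psi_t\ge\frac{\mathbb EK_t^2}{6M}-b-C(L^2+\alpha ML).$$

Since $|\Psi_t|\le CdL$, summing over $t<T$ proves (4).

**Removing the dependence on $d$.** Let $\alpha=0$, so that $K_t$ is nonincreasing. Condition on the history at time $2^j$, and restrict to the $K_{2^j}\le M$ answers then present. Apply (4) with $T=2^j$ and $L\le2\log M$. With $\Lambda=\log^2M+b$ and $k_j=(\mathbb EK_{2^j}^2)^{1/2}$, this gives a constant $C_1\ge1$ such that

$$k_{j+1}^2\le C_1M\Lambda+C_12^{-j}M(\log M)\,k_j.$$

Let $B_j=\max\{\sqrt{2C_1M\Lambda},\,8C_12^{-j}M\log M\}$. Then $k_0\le M\le B_0$. If $k_j\le B_j\le2B_{j+1}$, each term on the right is at most $B_{j+1}^2/2$. Hence $k_j\le B_j$ for all $j$, and monotonicity gives (3). □

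### 4.2 Proof of the necessary reference weight

The assumptions of Theorem 2 imply $d\le\varepsilon^2M$ and $L\le2\log M$. In particular, (6) is trivial if $\alpha>1/2$. Assume $\alpha\le1/2$.

**Restricting the conditional means.** Let $E_t$ be the event that, for all $s\le t$ and all $i$,

$$|p_{s,i}/q_i-1|\le\varepsilon,\qquad\tfrac12Mq_i\le\lambda_{s,i}\le2Mq_i. \tag{12}$$

This event is determined before $n_{t+1}$ is sampled. The first condition at time $s+1$ requires $n_{s+1,i}$ to be within ten percent of $Mq_i\ge400$. If the second condition fails at time $s$, Chebyshev's inequality gives this probability at most $1/100$. Considering the first such failure, (5) implies $\mathbb P(E_{T-1})\ge0.49$.

For each $t<T$, we apply Proposition 6 conditionally on $E_t$.

**Weights concentrated near the target.** Fix an answer $i$, and drop its index except on $q_i$ and $p_i$. Put

$$\kappa=\left\lfloor\frac1{8\varepsilon^2}\right\rfloor-1,\qquad\bar y=\frac{Mq_i}\beta,\qquad x=\frac y{\bar y}=\frac{p_i}{q_i},\qquad h=w+\frac\kappa{\bar y}=w\left(1+\frac{\kappa x}\lambda\right).$$

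By (12), $h\le3$ and $2\le\kappa\le\lambda/4$. Choose

$$\pi(m\mid k)=(m+a)^\kappa e^{-\kappa(m+a)/\bar y},\qquad R(k,w)=\frac{(k+\kappa)!}{k!}\,\frac{w^k}{h^{k+\kappa+1}}\,\exp(2^{-k}).$$

Inequality (10), with $k+\kappa$ in place of $k$, verifies (8). Jensen's inequality gives $\mathbb E\log(k+j)\le\log(\lambda+j)$, and $\mathbb E2^{-k}\le e^{-\lambda/2}\le1/\lambda$. Therefore

$$\mathbb E[G\mid n,V]\ge\log w+\Xi(x)-\frac1\lambda, \tag{13}$$

where

$$\Xi(x)=-\kappa x+(\lambda+\kappa+1)\log\left(1+\frac{\kappa x}\lambda\right)-\sum_{j=1}^\kappa\log\left(1+\frac j\lambda\right).$$

Put $r=\kappa/(\lambda+\kappa)$. The trapezoid rule underestimates the integral of a concave function, so

$$\sum_{j=1}^\kappa\log(1+j/\lambda)\le(\lambda+\kappa+\tfrac12)\log(1+\kappa/\lambda)-\kappa.$$

Thus $\Xi(1)\ge\frac12\log(1+\kappa/\lambda)\ge r/2$. With $v=r(x-1)$, the bound $\log(1+v)\ge v-v^2$ gives

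$$\Xi(x)-\Xi(1)=-(\lambda+\kappa)v+(\lambda+\kappa+1)\log(1+v)\ge-r\varepsilon-(\kappa+1)r\varepsilon^2\ge-\frac r4.$$

Hence $\Xi(x)\ge r/4\ge\kappa/(5\lambda)$.

For $y'=k+a$, Jensen's inequality also gives

$$\mathbb E\log(y'+1)\le\log(\lambda+a+1)\le\log w+\log(y+1)+\frac{a+1}\lambda.$$

We have $a/\lambda\le4\alpha$ and $(\kappa/5-2)/\lambda\ge1/(125\varepsilon^2Mq_i)$. Substituting in (13),

$$\mathbb E[G\mid n,V]\ge\mathbb E\left[\log\frac{y'+1}{y+1}\,\Big|\,n,V\right]+\frac1{125\,\varepsilon^2Mq_i}-4\alpha. \tag{14}$$

**Summation.** For a law $\nu$ of counts, define

$$\Phi(\nu)=H(\nu)-\mathbb E_\nu\sum_i\log(n_i+a_i+1).$$

Then $|\Phi|\le Cd\log M$. Let $\nu_t$ and $\nu_t'$ be the laws of $n_t$ and $n_{t+1}$ given $E_t$. Since $\sum_i1/q_i\ge d^2$, (9) and (14) imply

$$\Phi(\nu_t')-\Phi(\nu_t)\ge\frac{d^2}{125\,\varepsilon^2M}-4\alpha d-b-C\log^2M. \tag{15}$$

For $t<T-1$, the law $\nu_t'$ is a two-component mixture in which $\nu_{t+1}$ has weight $s_t=\mathbb P(E_{t+1}\mid E_t)$. Consequently

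$$\Phi(\nu_t')\le\Phi(\nu_{t+1})+\log2+C(1-s_t)d\log M.$$

Moreover, $\sum_t(1-s_t)\le-\log\mathbb P(E_{T-1})<1$. The left sides of (15) therefore sum to at most $T\log2+Cd\log M$. Dividing by $4dT$ and using $T\ge d$ proves (6). □

### 4.3 Score constructions

We now prove Theorem 3. Put $X_{t,i}=dp_{t,i}-1$. The initial corpus has $\|X_0\|_\infty\le d/M\le\varepsilon/4$.

**Lemma 7** (Restoring drift)**.** *Let $0<\gamma\le1$ and $v>0$. Suppose that, whenever $\|X_t\|_\infty\le\varepsilon$,*

$$X_{t+1,i}=(1-\gamma)X_{t,i}+r_{t,i}+\xi_{t+1,i},\qquad|r_{t,i}|\le\gamma\varepsilon/4,$$

*and $\mathbb E[e^{s\xi_{t+1,i}}\mid\text{past}]\le e^{vs^2}$ for $|s|\le\gamma\varepsilon/(4v)$. If $\gamma\varepsilon^2\ge16v\ell$, then (5) holds.*

*Proof.* Set the noise to zero after the first exit from $\{\|X\|_\infty\le\varepsilon\}$. An exit at time $t$ requires $|\sum_{j\le t}(1-\gamma)^{t-j}\xi_{j,i}|>\varepsilon/2$ for some $i$. This sum has moment generating function at most $e^{vs^2/\gamma}$ in the stated range. Chernoff's bound gives probability at most $2e^{-\gamma\varepsilon^2/(16v)}$. Sum over the $dT$ pairs $(i,t)$. □

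In every construction below, $\lambda_i\le3M/d$ while $\|X_t\|_\infty\le\varepsilon$. The sampling noise $\beta d(n_i'-\lambda_i)/M$ then has moment generating function at most $e^{3ds^2/M}$ for $|s|\le M/d$. This covers the range in Lemma 7 whenever $v\ge3d/M$.

**(a) Identical scores.** Here $\mathcal S(p)=p$. Apply Lemma 7 with $\gamma=\alpha$, $r_{t,i}=0$ and $v=3d/M$.

**A verifier that balances two groups.** From now on $N\ge3$ and $\alpha=0$. Let $\psi$ be a $C^1$ function supported in an interval $I\subset[1/2,1]$, with

$$|\psi'|\le1/N,\qquad\int u^{N-2}\psi(u)\,\mathrm du=0.$$

Call $\chi=\frac12N(N-1)(N-2)\int u^{N-3}\psi^2\,\mathrm du$ its *strength*. Every strength in $(0,c|I|^3]$ is attainable. To see this, place bumps of opposite sign and height of order $|I|$ on the two halves of $I$, balance their weighted integrals, and scale down.

For signs $\sigma(i)\in\{\pm1\}$, let $F_i(u)=u+\sigma(i)\psi(u)$ on $[0,1]$, and put $m=\sum_i\sigma(i)p_i$. Then $F_p=u+m\psi$, and (1) gives

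$$W_i(p)-1=-(\sigma(i)-m)f(m),\qquad f(m)=-N\int(u+m\psi)^{N-1}\psi'\,\mathrm du.$$

Integration by parts shows that $f(0)=0$ and

$$f'(m)=\frac{N(N-1)(N-2)}2\int(u+m\psi)^{N-3}(1+m\psi')\psi^2\,\mathrm du.$$

Because $|\psi(u)|\le u/N$, the ratio $f'(m)/\chi$ lies between $(1-|m|/N)^{N-2}$ and $(1+|m|/N)^{N-2}$. It is therefore within $2|m|$ of one, and $|f(m)-\chi m|\le\chi m^2$. Hence

$$|W_i(p)-1+\chi\sigma(i)m|\le3\chi m^2. \tag{16}$$

For $\chi\le1/8$, all weights lie in $[1/2,3/2]$.

Let $\sigma_1,\dots,\sigma_{d-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix, and put $m_j=\sum_i\sigma_j(i)p_i$. When $\|X\|_\infty\le\varepsilon$, orthogonality gives

$$\sum_j\sigma_j(i)m_j=X_i,\qquad\sum_jm_j^2=\frac1d\sum_iX_i^2\le\varepsilon^2. \tag{17}$$

**(b) A fixed rater population.** Take $I=[1/2,1]$ and a small constant strength $\chi$. Each pool uses $\sigma_j$ with $j$ uniform. By (16) and (17), the averaged weights satisfy

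$$|W_i(p)-1+\gamma X_i|\le3\gamma\varepsilon^2, \tag{18}$$

with $\gamma=\chi/(d-1)$. The next deviation has conditional mean $(1+X_i)W_i-1$. This differs from $(1-\gamma)X_i$ by at most $5\gamma\varepsilon^2\le\gamma\varepsilon/4$. Lemma 7 with $v=3d/M$ applies when $d^2\le c\varepsilon^2M/\ell$.

**(c) A schedule of scalar verifiers.** Instead, draw one uniform index $j_t$ per round and use it for every pool. The conditional mean is the same as in (b). The choice of $j_t$ adds a centered noise term. By (16) and (17), it has magnitude at most $3\chi\varepsilon$ and variance at most $3\chi^2\varepsilon^2/d$. Its moment generating function is therefore at most $\exp(3\chi^2\varepsilon^2s^2/d)$ for $|s|\le1/(3\chi\varepsilon)$.

If $3d^2\le\chi^2\varepsilon^2M$, we can take $v=4\chi^2\varepsilon^2/d$, since $\gamma\varepsilon/(4v)\le1/(8\chi\varepsilon)$. The remaining condition of Lemma 7 holds for $\chi=c/\ell$. Averaging over $(j_t)$ shows that some deterministic schedule satisfies (5).

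**(d) One scalar verifier.** Divide $[1/2,1]$ into $d-1$ equal intervals. On interval $j$, choose $\psi_j$ of strength $\gamma=c/d^3$, and set

$$F_i=u+\sum_j\sigma_j(i)\psi_j.$$

The supports are disjoint, so their contributions to $W_i-1=N\int F_p^{N-1}\,\mathrm d(F_i-F_p)$ add. Thus (18) holds with this $\gamma$. Lemma 7 with $v=3d/M$ applies when $d^4\le c\varepsilon^2M/\ell$. □

## 5 DISCUSSION

In a population model, an arbitrarily weak restoring force can be enough for recovery. A finite corpus perturbs every answer in every round, and an admissible verifier has a limited total ability to correct these perturbations. For preset schedules, the two effects balance near $\sqrt M$ answers. Well below this scale, a suitable verifier replaces the reference entirely for polynomially many rounds. Well above it, selection lowers the weight needed for (5) by at most a logarithmic factor.

Three limitations remain. First, the constants depend on $N$, and the constant $A$ in Section 4.1 grows rapidly with it. We claim nothing for pools that grow with $M$. Second, for one unchanging scalar verifier with $N\ge3$, our results place the exponent between $1/4$ and $1/2$ without determining it. Third, the learner in (2) retains only the latest corpus and the reference. The theorems do not cover learners that accumulate data or carry forward the previous model's probabilities, such as the distillation method of arXiv:2612.31826.

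# A Locating the Model from a Corpus and a Short Message

This appendix proves Lemma 5. For $N=2$ the defect is zero. If $L^2/M$ exceeds a fixed positive constant, the bound $\mathcal D\le2N$ suffices. In these cases, let $Z$ be constant and call every pair typical.

Assume from now on that $N\ge3$ and that $L^2/M$ is sufficiently small. Write $\hat s=n'/M$.

### A.1 Scalar verifiers

We fix the score CDF at geometrically spaced levels. On the narrow bands between these levels, the discrepancy between two models satisfies a contracting inequality.

Let $\eta\in(0,1/N)$ be a constant chosen below. Here $C_0$ denotes constants that depend on $N$ but not on $\eta$, while $C$ may also depend on $\eta$. We write $F(I)$ for the mass that a CDF gives to an interval $I$.

**The message.** Since $\sum_iF_i$ is continuous, there is a grid $\Gamma\subset[-\infty,\infty]$ of $dM^2+1$ points, including both endpoints, such that every $F_i$ increases by at most $M^{-2}$ between consecutive points.

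Put $u_j=(1+\eta)^{-j}$, and let $J$ be the least index with $u_J^N\le L/(\eta M)$. Then

$$1\le J\le CL,\qquad\eta u_J^N\ge\frac{L}{eM},\qquad\eta u_J\ge M^{-2}.$$

Set $z_0=\infty$. For $1\le j\le J$, let $z_j$ be the least grid point at which $F_p\ge u_j$. The message is $Z=(z_1,\dots,z_J)$. It has at most $|\Gamma|^J\le e^{CL^2}$ values.

Define the bands $I_j=(z_j,z_{j-1}]$ and $I_*=(-\infty,z_J]$. Every $p$ with this message satisfies

$$u_j\le F_p(z_j)\le u_j+M^{-2},\qquad u_j\le F_p\le(1+2\eta)u_j\ \text{ on }I_j,\qquad F_p\le2u_J\ \text{ on }I_*. \tag{A.1}$$

In particular, $F_p(I_j)\le2\eta u_j$.

**Typical pairs.** For $p_i>0$, put

$$P_{ij}=\frac{Nu_j^{N-1}F_i(I_j)}{W_i(p)},\qquad P_{i*}=\frac N{W_i(p)}\int_{I_*}F_p^{N-1}\,\mathrm dF_i.$$

By (A.1), $\sum_jP_{ij}+P_{i*}\le1$. Call $(p,n')$ typical if $\hat s$ is supported on the support of $p$ and, for every $j$ and every $z\in\Gamma\cap I_j$,

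$$\sum_i\hat s_iP_{ij}\le C_0\eta u_j^N,\qquad\sum_i\hat s_iP_{i*}\le\frac{CL}M, \tag{A.2}$$

$$Nu_j^{N-1}\left|\sum_i\hat s_i\frac{F_i((z_j,z])}{W_i(p)}-F_p((z_j,z])\right|\le C\sqrt{\frac{u_j^NL}M}. \tag{A.3}$$

For a winner $i\sim\mathcal S(p)$, the variable $Nu_j^{N-1}F_i((z_j,z])/W_i(p)$ lies in $[0,1]$. Its mean is $Nu_j^{N-1}F_p((z_j,z])$. This is at most $\mu_j:=2N\eta u_j^N$, and $\mu_j\ge L/M$. By Bernstein's inequality, the average over $M$ winners is within $C_0\sqrt{\mu_jL/M}\le C_0\mu_j$ of its mean, except with probability $2e^{-5L}$.

This gives (A.3). Taking $z=z_{j-1}$ gives the first part of (A.2). The second part follows in the same way, since $P_{i*}$ has mean $F_p(z_J)^N\le CL/M$. A union bound over the grid proves (i).

**Two typical models.** Let $(p,n')$ and $(r,n')$ be typical with the same message. Let $\Pi$ be the sum of their matrices $P$, restricted to answers with $\hat s_i>0$. Its row sums are at most two. Put

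$$D_j=\frac1{u_j}\sup_{[z_j,z_{j-1}]}|F_p-F_r|,\qquad\mathcal E=\sum_{j=1}^Ju_j^ND_j^2,\qquad\delta_i=\frac{|W_i(p)-W_i(r)|}{\max\{W_i(p),W_i(r)\}}.$$

We first bound the weight differences by the CDF differences. Split (1) into bands. On $I_j$ we have $|F_p^{N-1}-F_r^{N-1}|\le C_0u_j^{N-1}D_j$. On $I_*$, discard the contribution of the model with the smaller weight. This gives

$$\delta_i\le C_0\sum_j\Pi_{ij}D_j+\Pi_{i*}.$$

Cauchy–Schwarz in each row, followed by (A.2), yields

$$\sum_i\hat s_i\delta_i^2\le C_0\eta\,\mathcal E+\frac{CL}M. \tag{A.4}$$

For the reverse direction, subtract the two instances of (A.3), and use

$$\left|\frac1{W_i(p)}-\frac1{W_i(r)}\right|=\frac{\delta_i}{\min\{W_i(p),W_i(r)\}}.$$

The two CDFs differ by at most $M^{-2}$ at $z_j$. Their difference varies by at most $M^{-2}$ between grid points. Hence

$$u_j^ND_j\le\sum_i\hat s_i\Pi_{ij}\delta_i+C\sqrt{\frac{u_j^NL}M}.$$

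Square this bound, apply Cauchy–Schwarz with (A.2), and divide by $u_j^N$:

$$u_j^ND_j^2\le C_0\eta\sum_i\hat s_i\Pi_{ij}\delta_i^2+\frac{CL}M.$$

Summing over $j$ and inserting (A.4) gives

$$\mathcal E\le C_0\eta^2\mathcal E+\frac{CL^2}M.$$

Fix $\eta$ so that $C_0\eta^2\le1/2$. Then $\mathcal E\le CL^2/M$.

Every interpolated CDF $F_\tau$ also satisfies (A.1). Splitting (7) into bands therefore gives

$$\mathcal D(p,r)\le C(\mathcal E+u_J^N)\le CL^2/M,$$

which proves (ii). □

### A.2 Rater populations with a floor

For $v\in\mathbb R^d$, define a seminorm by

$$\|v\|^2=\mathbb E_\theta\sup_z\Big|\sum_iv_iF_i^\theta(z)\Big|^2.$$

The simplex has diameter at most one. Equations (1) and (7) give

$$|W_i(p)-W_i(r)|\le N^2\|p-r\|,\qquad\mathcal D(p,r)\le N^2\|p-r\|^2. \tag{A.5}$$

**A sampling bound.** Let $(i_l,c_l)$, $1\le l\le k$, be independent and identically distributed, with $|c_l|\le1$. Let $\mathbf e_i$ be the coordinate vectors. Then

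$$\mathbb E\Big\|\frac1k\sum_lc_l\mathbf e_{i_l}-\mathbb E[c_1\mathbf e_{i_1}]\Big\|^2\le\frac{16}k. \tag{A.6}$$

To prove this, fix $\theta$ and draw scores $S_l\sim F^\theta_{i_l}$. By Jensen's inequality, replacing $F^\theta_{i_l}(z)$ with $\mathbf 1\{S_l\le z\}$ can only increase the expected squared supremum. Symmetrization with independent signs costs a factor of four. After sorting the scores, the supremum is the largest absolute partial sum of a martingale with increments at most $1/k$. Doob's inequality bounds its second moment by $4/k$. Now average over $\theta$.

**Typical pairs.** Write $\hat s/W(p)$ for the coordinatewise ratio. Under $n'\sim\operatorname{Mult}(M,\mathcal S(p))$, this vector has mean $p$. By (A.6), its expected distance from $p$ is at most $4/(\rho\sqrt M)$. Changing one winner changes this distance by at most $2/(\rho M)$. McDiarmid's inequality therefore gives

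$$\|\hat s/W(p)-p\|\le\delta:=C\sqrt{L/M}$$

with probability at least $1-1/M$. Call these pairs typical. This proves (i).

**The message.** Fix $n'$. Let $\mathcal A$ be a nonempty set of models typical for $n'$, with diameter at most $R$, where $R\ge8\delta$. Choose $r\in\mathcal A$. For $p\in\mathcal A$, put

$$v(p)=\hat s/W(p)-\hat s/W(r).$$

By (A.5) and the floor, $\|v(p)\|_1\le B:=N^2R/\rho^2$. Thus $v(p)$ is a convex combination of the vectors $\pm B\mathbf e_i$. By (A.6), it lies within $R/8$ of an average of $k=\lceil(32N^2/\rho^2)^2\rceil$ such vectors.

Assign one such average to each $p$. This partitions $\mathcal A$ into at most $(2d)^k$ cells. Two models in the same cell satisfy

$$\|p-p'\|\le2\delta+\|v(p)-v(p')\|\le2\delta+R/4\le R/2.$$

Start with all typical models and $R=1$, and repeat until $R<8\delta$. This takes $O(L)$ steps and produces at most $e^{CL^2}$ cells. Let $Z(p,n')$ be the index of the cell containing $p$, and give atypical pairs the index one. By (A.5), two typical models in the same cell have $\mathcal D\le64N^2\delta^2\le CL/M$. This proves (ii). □
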